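# Steering the Simplex: Coefficients Alone Make the Nelder-Mead Algorithm Converge on Unimodal Functions of Power Type

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, in every dimension $n\ge2$, the Nelder-Mead algorithm can be made convergent by changing only its coefficients from one iteration to the next. The coefficients are chosen by a deterministic rule that uses only comparisons of function values. We assume that the objective is strictly quasiconvex, with bounded level sets and with power-type moduli of continuity and strictness. This covers every strongly convex function, smooth or not. If the objective is also convex with a locally Hölder gradient, then the error after $k$ iterations is eventually at most $\exp(-ck/(n^4\log n))$, where $c>0$ is an absolute constant. Differentiability can be dropped if the reflection coefficient may occasionally be less than $-1$. The rule requires exact arithmetic and unbounded coefficients.

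**Key Words.** Unconstrained minimization, Nelder-Mead algorithm, unimodal function, linear convergence.

## 1 Introduction

Consider the minimization of a function $f$ of $n$ real variables by the Nelder-Mead (NM) algorithm [14]. The algorithm maintains a simplex and searches the line through its worst vertex and the centroid of the other vertices. Four coefficients determine the trial points on this line.

Nazareth and Tseng [13] asked what a better choice of these coefficients can achieve. With coefficients taken from golden-section search, they proved linear convergence on unimodal functions for $n=1$. For $n>1$ they judged convergence unlikely without safeguards. They therefore added fortified descent and a lower bound on the angles of the simplex, and proved a convergence theorem for smooth quasiconvex $f$.

Later work has kept this division. The standard algorithm converges on strictly convex functions with bounded level sets when $n=1$ [11], but it can fail on a strongly convex function when $n=2$ [12]. Without expansions, it converges for $n=2$ on $C^2$ functions with positive definite Hessian and bounded level sets [10]. Gao and Han [5] let the coefficients depend on $n$ and prove a descent property. Galántai [4] gives conditions under which the simplices have a limit, which need not be a minimum point. The variants known to us to converge in all dimensions, such as [3, 9, 16, 19], change the acceptance tests or use points off the NM line.

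In this paper we show that a choice of coefficients is enough in every dimension, provided that it may vary with the iteration. The centroid and the acceptance tests are the usual ones, only the worst vertex moves, and there are no restarts or shrink steps. For unimodal functions of power type, defined in Section 2, we prove the following.

- After a finite initial phase, the NM line can be brought within a preassigned distance of an arbitrary point of a preassigned ball in at most $4n^2$ iterations, and this can be repeated indefinitely (Theorem 1).
- One rule makes all vertices converge to the minimum point from every nondegenerate initial simplex. If $f$ is convex with a locally Hölder gradient, the best value converges linearly, at an asymptotic rate depending only on $n$ (Theorem 2).
- If an occasional trial point may lie on the NM line behind the worst vertex, then linear convergence needs no differentiability (Theorem 3).

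The rule does the opposite of an angle safeguard. It flattens the simplex to a needle, along which $f$ behaves like a unimodal function of one variable. The order of the vertices is then predictable enough for the needle to be turned in a prescribed direction. These two constructions, in Sections 4 and 5, are the new part of the paper.

The target points are chosen by known ideas. Cutting planes obtained from function values go back to Nemirovski and Yudin [15] and Protasov [17]. Normal vectors are found from comparisons in [8, 18, 20], and our Lemma 5 follows Zhang and Li [20].

Throughout, $n\ge2$, $N=n+1$, and $\|\cdot\|$ is the 2-norm. A nondegenerate initial simplex $S^{(0)}$ is given. Vertices carry labels, and a new vertex inherits the label of the one it replaces.

## 2 Unimodal Functions

We call $f:\Re^n\to\Re$ *unimodal* if it is continuous, has bounded level sets, and satisfies $f(z)<\max\{f(x),f(y)\}$ whenever $z$ is strictly between distinct points $x$ and $y$. Such a function has a unique minimum point $x^*$, with value $f^*$. Let $F_0$ be the largest vertex value of $S^{(0)}$, let $L=\{f\le F_0\}$, and let $L^+$ be the set of points within distance 1 of $L$.

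Let $R>0$, and let $\omega$ and $m$ be positive nondecreasing functions on $(0,\infty)$ with $\omega(0+)=0$. We say that a unimodal $f$ has *moduli* $(R,\omega,m)$ if $\|x\|\le R$ on $L$ and, for distinct $x,y\in L^+$,

$$|f(x)-f(y)|\le\omega(\|x-y\|),\tag{1}$$

$$f\big((x+y)/2\big)\le\max\{f(x),f(y)\}-m(\|x-y\|).\tag{2}$$

By compactness, every unimodal function has some moduli. For $q=1,2,\dots$, let $\mathcal F_q$ be the class with

$$R=q,\qquad \omega(t)=q\max\{t,t^{1/q}\},\qquad m(t)=\min\{t,1\}^q/q .$$

These classes increase with $q$. We say that $f$ is of *power type* if it belongs to one of them. Every strongly convex function on $\Re^n$ is of power type. By the Łojasiewicz inequality [2], so is every semialgebraic or real analytic unimodal function.

We use (2) in the following form. If $z=\sum\theta_iy_i$ is a convex combination of points of $L^+$, with $y_1\ne y_2$ and $\theta_1,\theta_2\ge\theta>0$, then

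$$f(z)\le\max_if(y_i)-m(2\theta\|y_1-y_2\|).\tag{3}$$

Indeed, $z$ is the midpoint of the points $z\pm\theta(y_1-y_2)$, which lie in the convex hull of the $y_i$.

## 3 The Nelder-Mead Algorithm with Variable Coefficients

We use the generic algorithm of [13] with the ordinary centroid.

**Algorithm 1.** *At each iteration, sort the vertices so that $f_1\le\dots\le f_{n+1}$, where $f_i=f(x_i)$ and ties are broken by label. Put*

$$\bar x=(x_1+\dots+x_n)/n,\qquad x[\mu]=\bar x+\mu(\bar x-x_{n+1}).$$

*Choose coefficients with*

$$-1<\mu_{ic}<0<\mu_{oc}<\mu_r<\mu_e,\tag{4}$$

*and evaluate $f_r=f(x[\mu_r])$.*

1. *If $f_r<f_n$, replace $x_{n+1}$ by $x[\mu_e]$ when $f_r<f_1$ and $f(x[\mu_e])\le f_r$, and by $x[\mu_r]$ otherwise.*
2. *If $f_n\le f_r<f_{n+1}$ and $f(x[\mu_{oc}])\le f_r$, replace $x_{n+1}$ by $x[\mu_{oc}]$.*
3. *If $f_r\ge f_{n+1}$ and $f(x[\mu_{ic}])<f_{n+1}$, replace $x_{n+1}$ by $x[\mu_{ic}]$.*
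4. *In the remaining cases, shrink the simplex towards $x_1$.*

A *rule* chooses the coefficients deterministically from the points evaluated so far and the order of their values. We write $F=f_{n+1}$ for the current worst value.

**Note 1.** If $f$ is unimodal, then $f(\bar x)<f_n$, so the contractions in cases 2 and 3 are always accepted. Each iteration therefore uses at most two evaluations and replaces the worst vertex by a better point $x[\mu]$ with $\mu\neq0$. The simplex stays nondegenerate and inside $L$. After the iteration, the best value is at most $f_r$.

**Note 2.** Suppose that $\mu>-1$ and $f(x[\mu])<F$; the latter is automatic if $\mu\le0$. For any $\kappa>0$, one iteration can move the worst vertex to a point $x[\mu']$ with $|\mu'-\mu|\le\kappa$. If $\mu>0$, take $\mu_r=\mu$, with $\mu_{oc}$ and $\mu_e$ within $\kappa$ of it. If $\mu\le0$, take $\mu_{ic}$ within $\kappa$ of $\mu$, and take $\mu_r$ so large that $\|x[\mu_r]\|>R$. We call this a *move with coefficient $\mu$*.

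**Note 3.** If $\mu<-1$, then $x_{n+1}$ is strictly between $\bar x$ and $x[\mu]$, so $f(x[\mu])>F$. An iteration with $\mu_r<-1$ thus ends in an ordinary inside contraction. We call it a *backward probe*. It violates (4), and the rule of Theorem 2 never uses it.

## 4 Making a Needle

In this section and the next, $f$ has given moduli, which the rule may use. Each procedure is run at some precision, and we study it as the precision tends to zero. The symbol $o(1)$ denotes a quantity bounded in size by a function of the precision that tends to zero. "Bounded below" means at least a positive constant.

These functions and constants depend only on $n$, the moduli, and data fixed before the precision is chosen. They do not depend otherwise on $f$ or on the outcomes of comparisons. The rule may therefore use them to choose its parameters.

A *configuration* $X$ is a family of $N$ labelled points, not necessarily distinct. A *cluster* is a maximal set of labels with the same position. We write $S=X+o(1)$ if each vertex of the simplex $S$ is within $o(1)$ of the corresponding point of $X$. A simplex is an *$(s,\delta)$-needle* if it is within $\delta$ of a collinear configuration whose $N$ points are at least $s$ apart.

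A vertex is *high* if its value is at least $F-o(1)$. A point is *low* if its value is at most $F-\eta$, with $\eta$ bounded below. Since $F$ never increases, a high vertex stays high as long as it moves by only $o(1)$. If $S=X+o(1)$ and the diameter of $X$ is bounded below, then the centroid $g$ of $X$ is low by (3). By (1), the distance from a high vertex to $g$ is then bounded below.

**Lemma 1.** *Let $S=X+o(1)$, with the diameter of $X$ bounded below. Let a given vertex be high, with position $a$ in $X$, and let $z$ be a low point on the ray from $a$ through $g$. Then at most $N$ iterations bring this vertex to $z+o(1)$ and move the others by $o(1)$. If $X$ is collinear, every low point of its line lies on this ray.*

**Proof.** Let $d$ be a positive lower bound for the diameter. While the given vertex is not the worst, move the worst vertex with $\mu_{ic}=\sigma-1$, where $0<\sigma\le1/2$. By (3), its new value is at most $F-m(\sigma d/n)$. Let $\sigma$ tend to zero so slowly that this is less than the value of the given vertex. Then every other vertex moves at most once before the given vertex becomes the worst.

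In $X$, the point $z$ corresponds to a bounded coefficient $\mu>-1$. In $S$, the same coefficient gives the point $z+o(1)$, so Note 2 applies. For the last assertion, $a$ cannot lie between the two low points $z$ and $g$. ∎

Suppose that a cluster $A$, at position $a$, is high. Let $c$ be the centroid of the points with labels outside $A$, and let $z\in(a,c]$ be low. Applying Lemma 1 to the members of $A$ in turn *transports* $A$ to $z$, because $g$ remains in $(a,c]$ throughout.

Call $X$ *simplicial* if its distinct positions are affinely independent and span a simplex whose volume, in its own dimension, is bounded below. If such an $X$ has at least three clusters, we can *merge* two of them as follows.

First transport a high cluster $A$ to the point $c$ above, which is low by (3). Then transport another cluster $A'$, high at that time, to the same point $c$. This is allowed because $c$ is still low and lies between $A'$ and the centroid of the points outside $A'$. The result is simplicial and has one cluster fewer.

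**Lemma 2.** *Let $S=X+o(1)$, where $X$ is simplicial, with a high cluster $D$ and at least $i+1$ other clusters, $i\in\{1,2\}$. Finitely many iterations produce $S'=X'+o(1)$, where $X'$ is simplicial with the same clusters, and both $D$ and $i$ other clusters, known to the rule, are high.*

**Proof.** Fix $s\in(0,1/2]$ and repeat the following step. Mark the cluster $A$ that contains the worst vertex. Stop if $i$ clusters other than $D$ have been marked. Otherwise transport $A$ from $a$ to $a+s(c-a)$.

At least two clusters are never transported, so the diameter is bounded below independently of $s$. Hence $\|a-c\|\ge\|a-g\|\ge r$, with $r>0$ independent of $s$. For fixed $s$, each target is therefore low by (3).

A transport decreases the sum of squared distances to the centroid by

$$\big(1-(1-s)^2\big)\frac{|A|(N-|A|)}{N}\|a-c\|^2\ge\frac{sr^2}{2}.$$

There are thus at most $C/s$ transports, with $C$ independent of $s$. Each multiplies the volume by $1-s$, so the total factor is at least $e^{-2C}$.

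A marked cluster moves by at most $2(R+1)s$ after its last marking. Its final values are therefore at least $F-\omega(2(R+1)s)-o(1)$. If $D$ is never marked, it stays high. Now let $s$ tend to zero sufficiently slowly with the precision. ∎

**Lemma 3.** *Suppose that all vertices are within $o(1)$ of a line. Let $y$ and $b$ be given vertices whose distance is bounded below. Suppose that $f(y)\le f(b)+o(1)$ and that all vertices other than $y$ have values at least $f(b)-o(1)$. Then finitely many iterations produce an $(s,o(1))$-needle with $s$ bounded below.*

**Proof.** Choose $n$ equally spaced points of the line strictly between the projections of $y$ and $b$. By (3), their values are less than $f(b)$ by an amount bounded below. Move the vertices other than $y$ to these points, always taking the worst one not yet treated. That vertex is high and its target is low, so Lemma 1 applies. ∎

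Repeated merging would make the simplex nearly collinear. However, it might leave several vertices together at the minimum along the line, where they cannot be moved apart. The next proof avoids this by reducing the size of the best cluster.

**Proposition 1.** *Let $\Delta$ be any positive function on $(0,\infty)$. From any nondegenerate simplex in $L$, finitely many iterations produce an $(s,\Delta(s))$-needle for some $s>0$.*

**Proof.** We prove the following statement by induction on $k=1,\dots,n$.

> Let $X$ be a fixed configuration with $k+1$ affinely independent positions, occupied by $k$ single labels and one further cluster $D$. There is $\delta>0$ such that the required needle can be reached from every simplex within $\delta$ of $X$ whose vertices in $D$ have values at least $F-\delta$.

The proposition is the case $k=n$, with $X$ the current simplex and $D$ its worst vertex.

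For $k=1$, use Lemma 1 to move the members of $D$ to fixed distinct points strictly between the two positions. This gives the required needle when $\delta$ is small. For $k\ge2$ we proceed in three stages, with $\delta$ as the precision.

*Stage 1.* While there are at least three clusters other than $D$, apply Lemma 2 with $i=2$ and merge the two clusters it provides. The cluster $D$ stays high. When only two other clusters remain, apply Lemma 2 with $i=1$, and transport the cluster it provides to the centroid of the points outside it. We now have three collinear clusters, at mutual distances bounded below, and $D$ is high.

Of the two clusters other than $D$, let $B$ be the one containing the best of their vertices, and let $B'$ be the other. Denote their positions by $b$ and $b'$, and put $E=D\cup B'$. Note that $1\le|B|<k$.

We declare an *interruption* if, now or after any iteration of Stages 2 and 3, some vertex of $E$ has a value not exceeding that of some vertex of $B$. Until an interruption, the worst vertex is in $E$, so $B$ does not move.

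*Stage 2.* Use Lemma 1 to move first $D$ and then $B'$ to $(b+b')/2$. This point is low by (2). The cluster $B'$ is high once $D$ has moved, because $f(b')\ge f(b)-o(1)$.

*Stage 3.* Regard the current simplex as an exact configuration with $N$ clusters, and introduce a second, finer precision. While $E$ consists of more than one cluster, perform a merge, each time transporting the cluster that contains the worst vertex. The two clusters transported in a merge both lie in $E$. They are distinct because the first has been moved to a low point.

Suppose that there is no interruption. Then we end near a configuration consisting of $|B|$ single labels and the high cluster $E$. This configuration belongs to a finite list determined at the start of Stage 3. Choose the second precision so that the induction hypothesis applies to every member of the list.

Suppose instead that an interruption occurs, and let $o(1)$ refer to the first precision. All vertices are within $o(1)$ of the line of Stage 1. The distance of the vertices of $E$ from $b$ is bounded below. This is clear in Stage 2. In Stage 3 they lie on one side of $b$, and each of the at most $n$ merges divides their least distance from $b$ by at most $N$, up to $o(1)$.

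Let $y\in E$ cause the first interruption, so that $f(y)\le f(b)+o(1)$. All other vertices have values at least $f(b)-o(1)$. At the outset this follows from the choice of $B$ and the fact that $D$ is high. At a later time it follows because $y$ is the only vertex that has just moved. Lemma 3 now gives an $(s,o(1))$-needle with $s$ independent of $\delta$. This is the required needle when $\delta$ is small. ∎

## 5 Aiming the Needle

We begin with the linear algebra of moving $n$ vertices, one after another, onto a hyperplane through the remaining vertex.

Call $t\in\Re^N$ *regular* if

$$\sum_{i\in I}(t_i-t_p)\ne0\quad\text{whenever }p\notin I\text{ and }1\le|I|\le n-1 .$$

Its *regularity* is the least absolute value of these sums. A regular vector has distinct entries.

Let $t$ have distinct entries. An ordering of the labels is *compatible* with $t$ if, after renumbering, each $t_i$ is the largest or the smallest of $t_1,\dots,t_i$. Given such an ordering, subtract a constant so that $t_1=0$, and define

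$$\bar t_i=\frac{t_1+\dots+t_{i-1}}n,\qquad \mu_i=\frac{\bar t_i}{t_i-\bar t_i},\qquad i=2,\dots,N.\tag{5}$$

Both $0$ and $\bar t_i$ lie in the convex hull of $t_1,\dots,t_{i-1}$, and $t_i$ does not. Hence $\mu_i$ is defined and exceeds $-1$. Also $\mu_2=0$.

Let $M(t)$ be the following linear map of $\Re^N$; it depends on the ordering as well as on $t$. For $i=N,\dots,2$ in turn, replace $y_i$ by $\bar y+\mu_i(\bar y-y_i)$, where $\bar y$ is the mean of the other $n$ current entries. Then $M(t)\mathbf 1=\mathbf 1$ and $M(t)t=0$, where $\mathbf 1$ is the vector of ones.

**Lemma 4.** (a) *If $t$ is regular, then $\mu_i\ne0$ for $i\ge3$, and $M(t)y$ is constant only if $y\in\operatorname{span}\{\mathbf 1,t\}$.*

(b) *Let $v\in\Re^N$ be nonconstant, and let $v_j$ equal the mean of $v$. There is a regular $\tau$ such that $M(\tau)v$ is regular for every ordering compatible with $\tau$. The sign of $\tau_j-\operatorname{mean}(\tau)$ may be prescribed.*

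**Proof.** (a) The first assertion follows from (5). The steps with $i\ge3$ are therefore invertible, and the last step has rank $N-1$. So the inverse image of the constants has dimension two, and it contains $\mathbf 1$ and $t$.

(b) Choose a label at which $v$ is largest and one at which it is smallest. Neither is $j$. Take a nonempty open set $U$ of vectors $\tau$ whose entries are in a fixed strict order, whose extreme entries are at these two labels, and which have the prescribed sign. Fix a compatible ordering and renumber. Then $v_N$ is not the mean of $v$.

Regard $\mu_N,\dots,\mu_3$ for the moment as free variables, and let $y$ be the resulting image of $v$. At the first step $\bar y\ne v_N$, so $y_N$ can be prescribed arbitrarily. At each later step $i\ge3$, the difference $\bar y-v_i$ is a nonconstant affine function of the entries already prescribed. Whenever it is nonzero, $y_i$ can be prescribed too.

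Thus $(y_3,\dots,y_N)$ takes a dense set of values, while $y_1=v_1$ and $y_2$ is the mean of the other entries. Up to added constants, the vectors $y$ are dense in the hyperplane $ny_2=\sum_{i\ne2}y_i$. A sum in the definition of regularity involves at most $n$ entries, so it does not vanish identically on this hyperplane. It is therefore a nonzero polynomial in $\mu_3,\dots,\mu_N$.

The map $\tau\mapsto(\mu_3,\dots,\mu_N)$ given by (5) has dense image, as one sees by solving $\tau_i=\bar\tau_i(1+1/\mu_i)$ successively. So each of the sums is a nonzero rational function of $\tau$. There are finitely many sums and orderings, and hence almost every $\tau\in U$ has the required properties. ∎

**Proposition 2.** *For $s>0$ and $0<\epsilon<1$ there is $\delta=\delta(s,\epsilon)>0$ with the following property. Let $S$ be an $(s,\delta)$-needle in $L$, let $\|z\|\le1/\epsilon$, and let $\Delta$ be any positive function. Then fewer than $4n^2$ iterations satisfying (4) produce a simplex $S'$ and a number $\mu^*\notin[-1,0]$ such that:*

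(a) *the point $x[\mu^*]$ of $S'$ is within $\epsilon$ of $z$;*

(b) *$S'$ has diameter at most $\epsilon$ and lies within $\epsilon$ of the convex hull of $S$;*

(c) *$S'$ is an $(s',\Delta(s'))$-needle for some $s'>0$. The same holds after one more iteration with $\mu_r=\mu^*$ and suitable other coefficients.*

We call the extra iteration in (c) the *probe*.

**Proof.** The precision is $\delta$. Call the line of the needle the *axis*, and let $\phi$ be the restriction of $f$ to it, as a function of arclength. We will make a bounded number of moves with bounded coefficients, so all vertices remain within $o(1)$ of the axis.

Choose $z'$ within $\epsilon/2$ of $z$ and at distance at least $\epsilon/2$ from the axis. Let $a$ be the point of the axis nearest the best vertex, and put $d=z'-a$. The angle between $d$ and the axis is bounded below. So there is an affine function $t$, with bounded gradient, that equals arclength on the axis and is constant in the direction $d$. Writing $t_i=t(x_i)$, we have $f(x_i)=\phi(t_i)+o(1)$. Our goal is a needle near $a$ and parallel to $d$.

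*Sweeps.* Suppose that the $t_i$ are at least $s_0$ apart, with $s_0$ bounded below, and number the vertices from best to worst. By (3), this ordering is compatible with $(t_i)$. Applying (3) to the middle one of $t_1,t_2,t_i$ also gives

$$\phi(t_i)\ge\phi(t_1)+m(2s_0)-o(1),\qquad i\ge3.\tag{6}$$

A *sweep of radius $\rho$* moves $x_N,\dots,x_2$, in this order, to points with $|t-t_1|\le\rho$. We require its last coefficient to be nonpositive. The coefficients are those of (5), up to $O(\rho)$.

Let $\rho$ be small in terms of $s_0$. By (1) and (6), each of $x_N,\dots,x_3$ is the worst vertex when its turn comes, and its target has a lower value. Note 2 therefore permits these moves. It also permits the last move, provided that $x_2$ is then the worst vertex. If it is not, we say that the sweep *stalls*.

We first assume that no sweep stalls. The radii below are chosen successively, independently of $\delta$, with sum at most $\epsilon/4$.

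*The first sweep.* Fix a regular $\tau$ with $\tau_1=0$ such that $\tau_2-\operatorname{mean}(\tau)$ has the sign of $t_2-t_1$. Sweep to the values $t_1+\rho\tau_i$, up to $o(1)$, for a small $\rho$. The sign condition makes the last coefficient negative. The regularity of the new vector $(t_i)$ is bounded below.

From now on we calculate with a configuration $X$. It starts at the current simplex and is moved with exact coefficients, including zero. The simplex follows it with coefficients accurate to $\kappa$, as in Note 2, and supplies the orderings. We choose $\kappa$ last.

*Reducing the dimension.* We maintain two properties of $X$: the regularity of $(t_i)$ is bounded below, and the affine hull $H$ of $X$ is invariant under translation by $d$. Initially $H=\Re^n$. While $\dim H\ge2$, we reduce its dimension by one in two sweeps.

Choose an affine function $y$ on $H$ that is not a combination of $1$ and $t$. If $\dim H\ge3$, choose it constant in the direction $d$. After subtracting a combination of $1$ and $t$ and rescaling, we may assume that its vector of values $(y_i)$ is a unit vector orthogonal to $\mathbf 1$ and $(t_i)$.

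Put $v=M(t)y$. Then $v_2$ is the mean of $v$. By Lemma 4(a), $v$ ranges over a compact set of nonconstant vectors that does not depend on $\delta$. Apply Lemma 4(b) with the sign of $t_2-t_1$, and take a finite cover of this compact set. We obtain a regular $\tau$, from a finite list, such that the regularity of $M(\tau)v$ is bounded below for every compatible ordering. Normalize it so that $\tau_1=0$.

Sweep to the values $t_1+\rho\tau_i$. For small $\rho$ all coefficients are nonzero, so $H$ is unchanged. The values of $y$ become $v+O(\rho)$.

Renumber the vertices in their new order, and define

$$\ell=t-t_1-\rho'(y-y_1).$$

Here $\rho'=0$ if $\dim H=2$. Otherwise $\rho'$ is positive and sufficiently small in terms of $\rho$. Make a second sweep that puts every point on $\{\ell=0\}$.

The coefficients of this sweep are those of $M(\tau)$, up to $O(\rho'/\rho)$. The last is zero and the others are nonzero. Hence the new affine hull is exactly $H\cap\{\ell=0\}$, which is again invariant under translation by $d$. The new values of $y$ are

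$$M(\tau)v+O(\rho+\rho'/\rho),$$

so their regularity is bounded below. Since now $t_i-t_1=\rho'(y_i-y_1)$, the sweep has radius $O(\rho')$, and both properties are preserved when $\rho'>0$. When $\rho'=0$, we obtain $N$ distinct points on a line parallel to $d$.

*A stall.* Suppose that a sweep of radius $\rho$ stalls. Shift and orient arclength so that $t_1=0$ and $t_2\ge s_0$. The stall implies $\phi(t_2)\le\phi(0)+\omega(\rho)+o(1)$. For small $\rho$ and $\delta$, (2) gives

$$\phi(t_2/2)\le\phi(0)-m(s_0)/2 .$$

Choose $0<r<s_0/8$ with $\omega(4r)<m(s_0)/2$. Then $\phi>\phi(t_2/2)$ on $[0,4r]$, so $\phi$ is strictly decreasing there. By (3),

$$\phi(\beta)\le\phi(\alpha)-m\big(2\min\{\beta-\alpha,r\}\big),\qquad 0\le\alpha<\beta\le3r.\tag{7}$$

Since $r$ depends only on $s_0$ and the moduli, we may assume that $\rho$ was chosen with $\omega(\rho)<m(2r)/2$. The points of $[r,2r]$ are then better than all current vertices by an amount bounded below. Move each vertex, when it is the worst, to its own point of an equally spaced set in $[r,2r]$. As in Lemma 1, the coefficients are bounded, and this takes $N$ iterations.

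Now repeat the whole construction with the same axis and new $a$, $d$ and $t$, using radii whose sum is also less than $r$. The vertices remain over $[0,3r]$. By (7), the difference $f(x_2)-f(x_1)$ is bounded below at the start of every sweep. With small enough radii there is no second stall.

An attempt has at most $2n-1$ sweeps of $n$ iterations each. The total is at most $2n(2n-1)+N<4n^2$.

*Conclusion.* Fix $\delta$ small enough for all the preceding steps. The points of the final $X$ have the same value of $t$ and are within $o(1)$ of the axis. Thus $X$ has diameter $o(1)$ and lies within $\epsilon/4+o(1)$ of $a$. Allowing for a stall, it lies within $\epsilon/2+o(1)$ of the convex hull of $S$.

Let $\tilde z$ be a point of $X$ translated by $d$. Then $\tilde z$ is on the line of $X$, is outside the convex hull of $X$, and satisfies $\|\tilde z-z\|\le3\epsilon/4+o(1)$.

Once $X$ has been started, it has finitely many possible final states, one for each sequence of orderings. They do not depend on $\kappa$, and the simplex tends to $X$ as $\kappa\to0$. For small $\kappa$, (3) shows that the worst vertex corresponds to an end point of $X$. Hence $\tilde z=x[\mu^*]$ for $X$, with $\mu^*\notin[-1,0]$. This gives (a) and (b).

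For the probe, choose the other coefficients so that the corresponding points on the line of $X$ differ from the points of $X$. Both before and after the probe, the simplex is then close to one of finitely many configurations of $N$ distinct collinear points. A small enough $\kappa$ gives (c) for all of them. ∎

## 6 Convergence

We first remove the assumption that the moduli are known. Fix a decreasing sequence $\epsilon_j\to0$ in $(0,1)$. Let $\delta_j(s)$ be the number $\delta(s,\epsilon_j)$ of Proposition 2 for the class $\mathcal F_j$.

*Round $j$* has a target $z_j$ with $\|z_j\|\le1/\epsilon_j$, which may depend on all earlier outcomes. The round uses the moduli of $\mathcal F_j$. Unless the simplex is already an $(s,\delta_j(s))$-needle for some $s$, apply Proposition 1 with $\Delta=\delta_j$. Then apply Proposition 2 with $z=z_j$, $\epsilon=\epsilon_j$ and $\Delta=\delta_{j+1}$. Write $\hat z_j=x[\mu^*]$. The round is *forward* if $\mu^*>0$ and *backward* if $\mu^*<-1$. It may end with the probe, which evaluates $f(\hat z_j)$.

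If $f\notin\mathcal F_j$, an instruction may be impossible, or a loop may exceed the bound known to the rule. In that event the round ends after one iteration with any coefficients satisfying (4), and reports an arbitrary outcome. Thus every round is finite.

**Theorem 1.** *Assume that $f\in\mathcal F_q$. Then every round $j>q$ takes at most $4n^2$ iterations, including the probe, and reaches a simplex of diameter at most $\epsilon_j$ whose NM line contains a point $\hat z_j$ with $\|\hat z_j-z_j\|\le\epsilon_j$. All iterations other than backward probes satisfy (4).*

**Proof.** By Note 1, round $q$ starts from a nondegenerate simplex in $L$. Both propositions apply in every round $j\ge q$. By Proposition 2(c), no round after round $q$ needs Proposition 1. ∎

To choose the targets we use two known facts. A convex body $P\subset\Re^n$ is *isotropic* if its uniform distribution has mean zero and identity covariance. Such a body lies in the ball of radius $n+1$ about the origin [7]. Moreover, a halfspace containing a point at distance $r$ from the origin contains at least the fraction $1/e-r$ of its volume [1]; the case $r=0$ is due to Grünbaum [6]. In particular,

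$$\operatorname{vol}\{x\in P:u^Tx\le0.1\}\le\tfrac34\operatorname{vol}P\qquad\text{if }\|u\|=1.\tag{8}$$

Put $h=10^{-3}n^{-5/2}$. A *question* is a vector $v$ with $1\le\|v\|\le2$, and an *answer* to it is a vector $w\in\{v,-v\}$.

**Lemma 5.** *There is an adaptive sequence of $J=O(n\log n)$ questions whose answers determine a unit vector $u$ with the following property. If a unit vector $\gamma$ satisfies $\gamma^Tw\le6h$ for all the answers $w$, then*

$$\gamma^Tx\le6h\ \text{ and }\ \|x\|\le n+1\quad\Longrightarrow\quad u^Tx\le0.1 .$$

**Proof.** Ask the coordinate vectors $e_1,\dots,e_n$. After changing the signs of some axes, we have $\gamma_i\ge-6h$ for all $i$. A knockout tournament with $n-1$ questions $e_i-e_{i'}$ finds an index, say 1, with $\gamma_i\le\gamma_1+6nh$ for all $i$. In particular, $\gamma_1\ge n^{-1/2}-6nh>0$.

For each $i\ne1$, bisect $[0,1]$ using questions $e_i-\lambda e_1$. This maintains an interval $[\lambda_-,\lambda_+]$ with

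$$\lambda_-\gamma_1-6nh\le\gamma_i\le\lambda_+\gamma_1+6nh .$$

After $\lceil\log_2(1/h)\rceil$ questions we have a number $\lambda_i$ with $|\gamma_i-\lambda_i\gamma_1|\le7nh$.

Put $\Lambda=(1,\lambda_2,\dots,\lambda_n)^T$ and $u=\Lambda/\|\Lambda\|$. Then $\|\gamma-\gamma_1\Lambda\|\le7n^{3/2}h$, so $\gamma_1\|\Lambda\|\ge1/2$. For $x$ as in the statement,

$$\gamma_1\Lambda^Tx\le6h+7n^{3/2}(n+1)h<0.05 .\qquad∎$$

**Algorithm 2.** *For $\nu=1,2,\dots$, let $P$ be the ball of radius $\nu$ about the origin, and perform the following steps $2^\nu$ times. We call this epoch $\nu$.*

1. **Explore.** *Run a round whose target is the next term of a fixed sequence in which every rational point occurs infinitely often. Probe if the round is forward.*
2. **Compare.** *Use coordinates in which $P$ is isotropic, and run rounds with probes. The first target is $a_0=0$. For the $i$th question $v_i$ of Lemma 5, the target is $a_{i-1}+h^iv_i$. Of this target and $a_{i-1}$, let $a_i$ be the one whose probe had the larger value, keeping $a_{i-1}$ in a tie, and let $b_i$ be the other. Answer $w_i=(b_i-a_i)/h^i$.*
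3. **Cut.** *Replace $P$ by $\{x\in P:u^Tx\le0.1\}$.*

**Algorithm 3.** *Proceed as in Algorithm 2, but make no backward probes. When a round of Step 2 is backward, omit its probe, let $p$ be the best vertex, and start the questions of Lemma 5 again. For each question $v$, run a round without a probe, with target $p+v$ in the isotropic coordinates. Answer $v$ if the round is forward and $-v$ otherwise. Then go to Step 3.*

Both algorithms are rules for Algorithm 1, and Algorithm 3 always satisfies (4).

It remains to fix $\epsilon_j$. Only finitely many sets $P$ can occur up to round $j$. Choose a nondecreasing sequence $K_j\ge h^{-J-1}$ that bounds the norms of the linear parts of the corresponding coordinate changes, the norms of their inverses, and the norms of all possible targets not involving $p$. Put

$$\epsilon_j=(3^jK_j)^{-j}.$$

For $f\in\mathcal F_q$ and $j>q$, all targets satisfy $\|z_j\|\le1/\epsilon_j$. Moreover, $\hat z_j$ is within $h^{J+1}$ of $z_j$ in the isotropic coordinates.

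Let $f^{(k)}$ be the best vertex value after $k$ iterations. Below, $c>0$ is an absolute constant.

**Theorem 2.** *Assume that $f$ is unimodal and of power type. With the coefficients of Algorithm 3, all vertices generated by Algorithm 1 converge to $x^*$. If $f$ is also convex with a locally Hölder continuous gradient, then*

$$f^{(k)}-f^*\le\exp\Big(-\frac{ck}{n^4\log n}\Big)\tag{9}$$

*for all $k$ beyond a threshold that depends on $f$ and $S^{(0)}$.*

**Theorem 3.** *Assume that $f$ is unimodal and of power type. With the coefficients of Algorithm 2, which include backward probes, all vertices converge to $x^*$, and*

$$\operatorname{vol}\{x:f(x)<f^{(k)}\}\le\exp\Big(-\frac{ck}{n^3\log n}\Big)\tag{10}$$

*for all sufficiently large $k$. If $f$ is also convex, then (9) holds for all sufficiently large $k$.*

**Proof of Theorems 2 and 3.** *Convergence.* After a sufficiently late round of Step 1, the best value is at most $f(\hat z_j)$. This follows from Note 1 if the round is forward and from Note 3 if it is backward. Every rational point is a target infinitely often and $\epsilon_j\to0$, so $f^{(k)}\to f^*$.

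Each late round contains a simplex of diameter at most $\epsilon_j$, and $F$ is nonincreasing. Hence $F\to f^*$ as well. Since $L$ is compact and $x^*$ is unique, all vertices converge to $x^*$.

*Validity of the cuts.* In a late epoch, $P$ initially contains $L$. We show that it continues to contain the set $G$ of points strictly better than the current best vertex.

Suppose first that Step 2 is completed with probes. Let $\hat a$ and $\hat b_i$ be the points actually evaluated for $a_J$ and $b_i$. By unimodality, $\hat a$ is a boundary point of the convex set $\{f\le f(\hat a)\}$. This set contains $G$ and every $\hat b_i$. Let $\gamma$ be a unit outer normal to it at $\hat a$, in the isotropic coordinates.

Since $\|a_J-a_i\|\le4h^{i+1}$, we have

$$\|\hat b_i-\hat a-h^iw_i\|\le6h^{i+1}.$$

Therefore $\gamma^Tw_i\le6h$ for all $i$. Also $\gamma^Tx\le\|\hat a\|\le6h$ for $x\in G$. By Lemma 5, the cut retains $G$.

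Suppose next that Algorithm 3 meets a backward round $j$, with target $z$. Assume that $f$ is convex and that $\nabla f$ is Hölder continuous on $L$ with exponent $\beta>0$. If $\|\nabla f(p)\|<3^{-j}$ in the original coordinates, then

$$f(p)-f^*\le3^{-j}\operatorname{diam}L,\tag{11}$$

and we need nothing more from this epoch.

Otherwise, let $\gamma$ be the normalized gradient at $p$ in the isotropic coordinates. By Proposition 2(b), the simplices at the end of round $j$ and of the next $J$ rounds are within $(J+1)\epsilon_j$ of $p$ in the original coordinates. In the isotropic coordinates, the gradients at their vertices therefore differ from the gradient at $p$ by a relative error $O(3^jK_j^2\epsilon_j^{\beta})$. This tends to zero as $j\to\infty$.

At the end of each of these rounds, convexity and Note 1 give

$$\nabla f(x_{n+1})^T(\bar x-x_{n+1})<0,\qquad\text{while}\qquad x[\mu^*]-x_{n+1}=(1+\mu^*)(\bar x-x_{n+1}).\tag{12}$$

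In the round for a question $v$, the vector $x[\mu^*]-x_{n+1}$ differs from $v$ by $O(K_j\epsilon_j)$. For large $j$, (12) thus shows that every answer satisfies $\gamma^Tw\le6h$.

The point $p$ is in the closure of $\{f<f(p)\}\subset P$, so $\|p\|\le n+1$. Applying (12) to the backward round $j$ now gives $\gamma^T(p-z)\le h$ for large $j$. Since $\|z\|\le4h$, every $x\in G$ satisfies $\gamma^Tx\le\gamma^Tp\le6h$. By Lemma 5, the cut again retains $G$.

*The rates.* By (8), at the end of a late epoch $\nu$ we have

$$\operatorname{vol}G\le(2\nu)^n(3/4)^{2^\nu}.\tag{13}$$

The only exception is in Algorithm 3, where (11) may hold instead, with $j\ge2^{\nu-1}$.

One pass through Steps 1–3 uses at most $2J+2$ rounds. By Theorem 1, epoch $\nu$ ends after at most $k_0+C2^\nu n^3\log n$ iterations, where $C$ is absolute and $k_0$ depends on $f$ and $S^{(0)}$. For large $k$, the last completed epoch therefore satisfies

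$$2^\nu\ge\frac{k}{4Cn^3\log n}.$$

Together with (13), this proves (10).

If $f$ is convex, then $G$ contains $x^*+\theta(L-x^*)$ whenever $0<\theta<(f^{(k)}-f^*)/(F_0-f^*)$. Consequently,

$$f^{(k)}-f^*\le(F_0-f^*)\,(\operatorname{vol}G/\operatorname{vol}L)^{1/n}.$$

Now (9) follows from (13), or from (11) in the exceptional case. ∎

## 7 Some Remarks

The rules use only comparisons, so they generate the same simplices when $f$ is composed with a strictly increasing function. The particular form of the classes $\mathcal F_q$ was used only to make them increase. By taking running maxima of $R$ and $\omega$ and running minima of $m$, we obtain the same theorems for any prescribed countable family of moduli. Every unimodal function is thus covered by some rule. We do not know whether a single rule can cover all of them, or whether (9) can be attained for nonsmooth convex $f$ without backward probes.

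The results concern what the NM iteration can do in exact arithmetic. Our rules use extremely thin simplices and coefficients of unbounded size, some of their parameters come from compactness arguments, and we have not estimated the length of the initial phase. We do not propose them for numerical use, and we make no claim about constant coefficients.
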